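# An auction for scheduling splittable jobs on unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa et al. proved that the minimum makespan on unrelated machines can be approximated within a factor of $1+\phi+\varepsilon$, where $\phi$ is the golden ratio, when jobs may be split and every part requires a setup. Their algorithm solves a strengthened linear program and rounds an extreme point along its support graph. We give a short proof of this theorem from first principles, which uses neither a linear programming algorithm nor a support graph. Jobs bid for machine time, and each machine serves its highest bidders. One averaging inequality bounds the prices, and one identity yields the golden ratio. The running time is polynomial in the input size and $1/\varepsilon$. With a small change, the auction also gives the known factor of $2+\varepsilon$ for restricted assignment.

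**Mathematics Subject Classification** Primary 90B35 · 68W25; Secondary 90C27

## 1 Introduction

Makespan minimization on unrelated machines, $R||C_{\max}$, is the standard example of rounding an extreme point of a linear program. This is how Lenstra et al. [10] obtained their 2-approximation algorithm. Correa et al. [3] carried the method over to a model in which a job may be divided among several machines, at the cost of a setup on each of them.

An instance of their problem, $R|\text{split,setup}|C_{\max}$, has a set $M$ of $m$ machines and a set $J$ of $n$ jobs. Each pair $ij\in M\times J$ has a *processing time* $p_{ij}$ and a *setup time* $s_{ij}$, both nonnegative integers. We also allow forbidden pairs, written $p_{ij}=s_{ij}=\infty$, as long as every job has a permitted machine. A *schedule* is a vector $\tilde x\ge 0$ with $\sum_i\tilde x_{ij}=1$ for every job $j$. If $\tilde x_{ij}>0$, then $j$ occupies machine $i$ for $s_{ij}+p_{ij}\tilde x_{ij}$ time units. The *load* of a machine is the total time for which it is occupied, the *makespan* is the largest load, and OPT is the minimum makespan. The main theorem of [3, Theorem 3] gives a $(1+\phi+\varepsilon)$-approximation algorithm for every $\varepsilon>0$, where $\phi=(1+\sqrt5)/2$.

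**Related work** The proof in [3] starts from the assignment LP, strengthened by a lift-and-project step, and computes an extreme point. It uses the argument of [10] to see that the support is a pseudoforest. It then treats the cycles and trees of this graph so as to select at most one split job per machine. Finally, it bounds the loads by optimizing a piecewise linear function. Fotakis et al. [6] extended the approach to malleable jobs, and described the graph step more compactly as an orientation in which all in-degrees are at most one. Chen [2] recently sharpened several of their bounds, again by rounding extreme points. Every earlier proof of the factor $1+\phi+\varepsilon$ that we know passes through an extreme point and its support graph.

For $R||C_{\max}$ itself, Gairing et al. [7] replaced solving and rounding by a combinatorial generalized flow algorithm that moves whole jobs. Our algorithm has the same aim, but belongs to the family of ascending auctions [1,5], with multiplicative price increments as in [8]. The rule by which a machine keeps its favorite jobs up to its capacity comes from stable allocation. Dean et al. [4] used such a rule to obtain assignments that overload each machine by at most one job. Comparing with an optimal solution under exponential machine prices is standard in fractional packing [11], and the search over makespan guesses follows [9].

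**Our contribution** In Sect. 2 we reprove the theorem of [3] in full, without appealing to any outside result. We keep from [3] the strengthened load coefficients, the threshold $1/\phi$, and the rule that a job above the threshold goes to a single machine while the other jobs are scaled up. The rest is replaced by two observations.

The first is that the sparsity needed for rounding can be maintained from the start. A machine that fills its capacity greedily cuts at most one request short, so there is no graph to analyze. A job that has too little simply makes another request on its cheapest machine. The second observation is that the cost of a scaled-up part can be written as the cost of the original part, which is at most the guessed makespan, plus a term proportional to its fractional load. This makes the load bound a one-line calculation.

As in [3], each machine ends up with at most one split job. In Sect. 3 we deduce the upper bound of $1+\phi$ on the integrality gap of the strengthened LP, with the convention that pairs leaving no time for the required processing are excluded. In Sect. 4 we recover the factor $2+\varepsilon$ for restricted assignment. None of these factors is new. The auction takes time polynomial in $1/\varepsilon$, whereas an LP solver allows a dependence on $\log(1/\varepsilon)$. Remark 1 shows that our load bound also shortens the proof along that route.

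## 2 A $(1+\phi+\varepsilon)$-approximation algorithm

Fix a makespan guess $C>0$, an accuracy $0<\delta\le1$, and a threshold $0<\beta\le1/\phi$. The upper bound on $\beta$ is equivalent to $\beta/(1-\beta)\le1/\beta$.

Call a pair $ij$ *usable* if $s_{ij}<C$. For such a pair let $u_{ij}>0$ be the largest $u\le 1$ with $s_{ij}+p_{ij}u\le C$. The *size* of $j$ on $i$ is
$$c_{ij}=p_{ij}+\frac{s_{ij}}{u_{ij}}\ \ge\ p_{ij}+s_{ij}.$$
For all other pairs we set $c_{ij}=\infty$, with the convention $\infty\cdot0=0$.

**Lemma 1** *Let $ij$ be usable and let $t\in[0,1]$.*

(a) *If $s_{ij}+p_{ij}t\le C$, then $c_{ij}t\le s_{ij}+p_{ij}t$.*

(b) *If $c_{ij}t\le C$, then $s_{ij}+p_{ij}t\le C$.*

*Proof* In (a) we have $t\le u_{ij}$, so $s_{ij}t/u_{ij}\le s_{ij}$. For (b), suppose that $t>u_{ij}$. Then $u_{ij}<1$, so $c_{ij}u_{ij}=s_{ij}+p_{ij}u_{ij}=C$, and hence $c_{ij}t>C$. □

The auction will look for the following object.

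**Definition 1** A *share vector* is a vector $x\in[0,\beta]^{M\times J}$ such that every machine $i$ satisfies $\sum_jc_{ij}x_{ij}\le C$ and has at most one job $j$ with $0<x_{ij}<\beta$. A job $j$ is *served* if $x_{ij}=\beta$ for some machine $i$, or if $\sum_ix_{ij}\ge1-\beta$.

**Lemma 2** *A share vector that serves every job yields a schedule of makespan at most $(1+1/\beta)C$, with at most one split job on each machine.*

*Proof* If $x_{ij}=\beta$ for some $i$, put all of $j$ on one such machine. There it takes time $s_{ij}+p_{ij}\le c_{ij}=c_{ij}x_{ij}/\beta$.

Divide every other job in proportion to its shares, so that $\tilde x_{ij}=x_{ij}/\sum_kx_{kj}\le x_{ij}/(1-\beta)$. A machine $i$ receives at most one job of this kind, because such a job has $0<x_{ij}<\beta$. By Lemma 1(b), its part takes time at most
$$s_{ij}+\frac{p_{ij}x_{ij}}{1-\beta}=\big(s_{ij}+p_{ij}x_{ij}\big)+\frac{\beta}{1-\beta}\,p_{ij}x_{ij}\ \le\ C+\frac{c_{ij}x_{ij}}{\beta}.$$
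The load of $i$ is therefore at most $C+\frac1\beta\sum_jc_{ij}x_{ij}\le(1+1/\beta)C$. □

**Construction of the shares** Each job $j$ holds a *bid* $b_{ij}\ge0$ on each machine $i$. A positive bid is a request for the share $\beta$. Machine $i$ lists the jobs with positive bids from the highest bid to the lowest, breaking ties by job index. It goes down the list and grants $x_{ij}=\beta$ for as long as $\sum_jc_{ij}x_{ij}$ stays at most $C$. The first job that does not fit is *critical*, and receives the share, possibly zero, that brings this sum to exactly $C$. All remaining jobs receive nothing. The *price* $w_i$ is the bid of the critical job, or $1$ if there is no critical job.

In this way the bids determine the prices $w$ and a vector $x$, which is always a share vector.

**Algorithm 1** Auction($C$)

1. Set all bids to $0$.
2. While some job $j$ is not served:
   - choose a machine $i$ that minimizes $w_ic_{ij}$;
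   - if $c_{ij}=\infty$ or $w_i>2m/\delta$, stop and *fail*;
   - set $b_{ij}\leftarrow(1+\delta)w_i$, and update $x$ and $w$.
3. Return $x$.

**Lemma 3** *Auction($C$) stops after at most $mn\big(1+\log_{1+\delta}(2m/\delta)\big)$ bids. Throughout its run:*

(a) *$\sum_ix_{ij}\le1$ for every job $j$;*

(b) *if $x_{ij}>0$, then $w_ic_{ij}\le(1+\delta)\min_kw_kc_{kj}$.*

*Proof* All prices and positive bids are integer powers of $1+\delta$ and are at least $1$. The order of the lists gives
$$x_{ij}>0\ \Rightarrow\ b_{ij}\ge w_i,\qquad\qquad x_{ij}<\beta\ \Rightarrow\ b_{ij}\le w_i.\tag{1}$$
Suppose that $j$ bids on $i$. Since $j$ is not served, $x_{ij}<\beta$, so by (1) the bid $b_{ij}$ strictly increases. Positive bids lie between $1+\delta$ and $(1+\delta)2m/\delta$, and the bound on their number follows.

The new bid affects only the list of $i$, where $j$ enters or can only move forward. Every other job keeps its predecessors, so its share cannot grow. The total share of $j$ was below $1-\beta$ and grows by at most $\beta$. This proves (a).

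Prices never fall. Indeed, if $i$ had a critical job, then the jobs bidding at least the old price did not all fit. They still bid at least that much, and hence so does the new critical job.

For (b), note that $b_{ij}$ was last set so that $b_{ij}c_{ij}=(1+\delta)\min_kw_kc_{kj}$, with the prices of that moment. The right-hand side has not decreased since, and $w_i\le b_{ij}$ by (1). □

**Lemma 4** *Suppose that some $z\ge0$ satisfies $\sum_iz_{ij}=1$ for every job $j$ and $\sum_jc_{ij}z_{ij}\le C/(1+\delta)^2$ for every machine $i$. Then Auction($C$) does not fail.*

*Proof* Every job has a usable pair, so the chosen size is always finite. At any moment let $W=\sum_iw_i$. A machine with $w_i>1$ has a critical job, and thus $\sum_jc_{ij}x_{ij}=C$. This fact, both parts of Lemma 3, and the two assumptions on $z$ give, in turn,
$$C(W-m)\le\sum_{i,j}w_ic_{ij}x_{ij}\le(1+\delta)\sum_j\min_kw_kc_{kj}\le(1+\delta)\sum_{k,j}w_kc_{kj}z_{kj}\le\frac{CW}{1+\delta}.$$
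Hence $W\le(1+\delta)m/\delta\le2m/\delta$, and no price exceeds $2m/\delta$. □

**Theorem 1** *Given $\varepsilon>0$ and an instance of $R|\text{split,setup}|C_{\max}$, a schedule of makespan at most $(1+\phi+\varepsilon)\,\mathrm{OPT}$, with at most one split job on each machine, can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof* We may assume that $\varepsilon\le1$ is rational. Take $\delta=\varepsilon/30$ and a rational $\beta$ with $\phi\le1/\beta\le\phi+\varepsilon/2$.

Let $D=\sum_j\min_i(s_{ij}+p_{ij})$. Putting each job on a machine that attains its minimum gives makespan at most $D$, and every schedule has total load at least $D$. Thus $D/m\le\mathrm{OPT}\le D$, and we may assume that $D>0$. Run Auction($C$) for $C=(1+\delta)^kD/m$, $k=0,1,2,\dots$, until it returns a vector, and apply Lemma 2 to that vector.

Let $z$ be an optimal schedule. If $C\ge(1+\delta)^2\mathrm{OPT}$, then all pairs in the support of $z$ are usable, and Lemma 1(a) gives $\sum_jc_{ij}z_{ij}\le\mathrm{OPT}$ for every machine $i$. By Lemma 4 the auction then succeeds. The search therefore ends with $C\le(1+\delta)^3\mathrm{OPT}$, and the makespan is at most
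$$(1+1/\beta)(1+\delta)^3\,\mathrm{OPT}\le(1+\phi+\varepsilon)\,\mathrm{OPT}.$$

There are at most $4+\log_{1+\delta}m$ guesses, and Lemma 3 bounds the number of bids for each. The shares are computed directly from the sizes and the current lists, and the bids are powers of $1+\delta$ with polynomially bounded exponents. So all numbers have polynomial length, and each bid takes polynomial time. □

## 3 The integrality gap of the strengthened LP

Lemma 4 does not require $z$ to be a good schedule, so it also applies to fractional solutions. For $T>0$, the relaxation $[\mathrm{LST}_{\mathrm{strong}}]$ of [3] asks for $z\ge0$ with
$$\sum_iz_{ij}=1\quad\text{for all }j\in J,\qquad\qquad\sum_j(p_{ij}+\alpha_{ij}s_{ij})z_{ij}\le T\quad\text{for all }i\in M.$$
Here $\alpha_{ij}=\max\{1,p_{ij}/(T-s_{ij})\}$ if $s_{ij}<T$, and $\alpha_{ij}=1$ otherwise. Pairs with $s_{ij}>T$ must have $z_{ij}=0$. We require the same of pairs with $s_{ij}=T$ and $p_{ij}>0$, which no schedule of makespan $T$ can use. This convention is implicit in [3], where the analysis divides by $T-s_{ij}$.

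**Theorem 2** *If $[\mathrm{LST}_{\mathrm{strong}}]$, with the convention above, is feasible for $T$, then $\mathrm{OPT}\le(1+\phi)T$.*

*Proof* Let $z$ be feasible. Take $\beta=1/\phi$, any $\delta\in(0,1]$, and $C=(1+\delta)^2T$. If $z_{ij}>0$, then $ij$ is usable and the fraction $1/\alpha_{ij}$ of $j$ fits on $i$ within time $T<C$. Hence $u_{ij}\ge1/\alpha_{ij}$ and $c_{ij}\le p_{ij}+\alpha_{ij}s_{ij}$. Lemmas 2–4 now give $\mathrm{OPT}\le(1+\phi)(1+\delta)^2T$. Let $\delta$ tend to $0$. □

The examples in [3, Theorem 4] show that this bound is tight.

*Remark 1* An LP solver can take the place of the auction. Let $z$ be an extreme point of the system $\sum_iz_{ij}=1$, $\sum_jc_{ij}z_{ij}\le C$, $z\ge0$ on the usable pairs. By Lemma 1(a), this system is feasible whenever $C>\mathrm{OPT}$. The columns of the positive variables are linearly independent, so some square submatrix that meets all of them is nonsingular. A nonzero term of its determinant matches each positive $z_{ij}$ to job $j$ or to machine $i$, with no job or machine used twice. This is the orientation of [6].

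Set $x_{ij}=0$ if $z_{ij}<\beta$ and $z_{ij}$ is matched to $j$, and set $x_{ij}=\min\{z_{ij},\beta\}$ otherwise. Then $0<x_{ij}<\beta$ only if $z_{ij}$ is matched to $i$, so $x$ is a share vector. A job with no share equal to $\beta$ has lost less than $\beta$, so every job is served. Lemma 2 and bisection on $C$ then give the schedule of Theorem 1 in time polynomial in the input size and $\log(1/\varepsilon)$.

## 4 A $(2+\varepsilon)$-approximation under restricted assignment

Suppose now that $p_{ij}=p_j$ and $s_{ij}=s_j$ on all permitted machines of each job $j$. Then $u_{ij}$ has the same value $u_j$ on all usable pairs of $j$. Changing the meaning of "served" is enough to recover [3, Theorem 5].

**Theorem 3** *Under restricted assignment, a schedule of makespan at most $(2+\varepsilon)\,\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof* Reject the guess $C$ if some job has no usable pair. Otherwise run the auction with $\beta=1$, calling $j$ served when $\sum_ix_{ij}>1-u_j$.

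The proofs of Lemmas 3 and 4 use $\beta$ and the meaning of "served" only through two facts: a bidding job has $x_{ij}<\beta$, and its total share after the bid is at most $1$. The first still holds because $u_j>0$. The second holds because no share exceeds $u_j$, by Lemma 1(b). So both lemmas remain valid.

When the auction returns $x$, each job $j$ has a positive total share and lacks a fraction smaller than $u_j$. Add the missing fraction on any machine with $x_{ij}>0$. On machine $i$, a job with $x_{ij}=1$ takes time at most $c_{ij}x_{ij}$. There is at most one job with $0<x_{ij}<1$, and it takes time at most
$$(s_j+p_ju_j)+p_jx_{ij}\le C+c_{ij}x_{ij}.$$
Every load is therefore at most $2C$. The search in the proof of Theorem 1 completes the argument. □
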